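# A Short Proof of the Profile Theorem for Circular Optimal Partial Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two lists of unit atoms on a circle, the cheapest partial matchings of all cardinalities can be found by repeatedly activating two neighboring unmatched atoms. The COPT theorem establishes this for every finite, nonnegative, convex radial cost that vanishes at zero, allowing repeated locations and unequal list sizes. We give a shorter proof, which uses no augmenting paths and no refinement of the cost. The unmatched atoms divide the circle into cells, and the dual certificates of the cells join into one because they vanish at those atoms. A single prefix table then replaces the interval data structures. In unit-cost exact arithmetic, with $N$ atoms and at most $K$ pairs, we obtain the known running times: $O(N\log N+K^2)$ in general, $O(N\log N)$ for the linear cost, and $O(pN\log^2N)$ for a fixed integer power $p\ge2$. The proof also shows that ties may be broken arbitrarily, and it lowers the memory for integer powers from $O(N\log N)$ to $O(N)$.

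## 1 Introduction

Optimal partial transport compares two measures while allowing some of their mass to remain unmatched. Since the right amount of mass is seldom known beforehand, one wants the *profile*, which lists the optimal cost at every transported cardinality. For unit atoms and the linear cost, PAWL (Chapel & Tavenard, 2025) computes it on the line, and PAWC (Kolouri, 2026) computes it on the circle with distinct support. COPT (Anonymous, 2026, Theorem 1) extends the circular result to convex costs and repeated support.

All three algorithms grow a matching one cell at a time, and the difficulty is to show that this local step is globally optimal. The COPT proof extracts a cheapest augmenting path from two optimal matchings. It confines that path to a cell by shortcutting its prefixes and suffixes. The shortcuts must be strict improvements, so the cost receives a second, lexicographic component.

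We instead pay a reward for each matched pair and let the reward rise. At a fixed reward, the current matching is optimal exactly when it is optimal in every cell. A cell has room for at most one more pair, so the reward at which its matching should change is just the price of that pair. These two facts force the greedy rule, and neither requires a strict improvement.

**Contributions.** We provide 1) a gluing lemma that proves the greedy rule correct under arbitrary tie-breaking (Lemmas 1 and 2); 2) an explicit cut that serves all cardinalities (Proposition 1); and 3) one linear-space recursion that evaluates cells for all integer powers, including $p=1$ (Lemma 3). Together they give the full COPT theorem (Theorem 1). The only outside results we use, besides sorting and heaps, are duality for bipartite matching and fast convolution.

## 2 Related Work

The greedy rule and the use of prefix differences for the linear cost come from Chapel & Tavenard (2025). Angrick et al. (2026) treat integer powers on the line with an augmenting-path proof and a range tree. We borrow their grouping of pairs by shift, their observation that a balanced interval separates the pairs of its shift, and their reduction to convolutions. We dispense with the stored tree by scheduling the convolutions as in online multiplication (Fischer & Stockmeyer, 1974; van der Hoeven, 2002).

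On the circle, cells, free gaps, and the simultaneous cut are due to Kolouri (2026). The theorem proved here, and the need to cut between coincident atoms, are due to Anonymous (2026). Earlier proofs shorten a matched edge that passes over an unmatched atom (see Angrick et al., 2026, Observation 3.2). We apply that move to a dual constraint.

Duality itself is a standard tool for these problems. Bai et al. (2023) give a primal-dual line solver for one penalty, and Phatak et al. (2023) obtain general profiles from the Hungarian method. Dual solutions are also pasted together in recent work on online matching on the line (arXiv:2612.44985). What we add is the cell-by-cell optimality criterion and the induction on the reward that it permits.

## 3 Background

Let $X$ and $Y$ be lists of $n$ sources and $m$ targets in $\mathbb R/\mathbb Z$, and put $N=n+m$ and $K=\min(n,m)$. The case $K=0$ is trivial, so assume $K\ge1$. Let $h:[0,1]\to\mathbb R_+$ be finite and convex with $h(0)=0$, and hence nondecreasing. With $\rho$ the geodesic distance, the profile is

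$$C_k^\circ=\min_{|M|=k}\ \sum_{(x,y)\in M}h(\rho(x,y)),\qquad 0\le k\le K,$$

where $M$ ranges over matchings of sources to targets.

Sort all atoms as $0\le z_1\le\dots\le z_N<1$, ordering coincident atoms arbitrarily. Index $i+N$ denotes atom $i$ again, with $z_{i+N}=z_i+1$. A *gap* is one of the $N$ cyclic steps from an atom to the next, and it may have length zero. For $i<j<i+N$, the *arc* $[i,j]$ consists of the atoms $i,\dots,j$ and the gaps between them. One arc *lies in* another if all its gaps belong to the other.

An *edge* is an arc $e=[i,j]$ whose endpoints have opposite types, and its cost is $w(e)=h(z_j-z_i)$. Each source and each target are joined by two edges, the cheaper of which costs $h(\rho)$. From now on a matching is a set of edges with no common endpoints, so that $C_k^\circ$ is the least total cost $w(M)$ of a matching with $k$ edges.

A set of atoms is *balanced* if it has equally many sources and targets. For a balanced subset $J$ of a given arc, let $S(J)$ pair its sources and targets in order along that arc, and write $W(J)=w(S(J))$. We use two classical facts.

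**Sorting is optimal.** Among the matchings that lie in the given arc and match exactly $J$, the matching $S(J)$ is cheapest (Appendix A.1).

**Matching duality** (Egerváry, 1931; see Schrijver, 2003, Chapter 17). In a finite bipartite graph with real edge weights $g$, call a function $\pi\ge0$ on the vertices a *cover* if $\pi(a)+\pi(b)\ge g(e)$ for every edge $e$ with endpoints $a,b$. The maximum weight of a matching equals the minimum total of a cover. Negative weights are allowed, since deleting such edges changes neither side.

## 4 Method

Matched atoms are *active* and the others are *inactive*. When at least two atoms are inactive, the arcs between cyclically consecutive inactive atoms are the *cells*. Every gap belongs to exactly one cell. We write $I^\circ$ for the interior atoms of a cell $I$, and call $I$ a *candidate* if its endpoints have opposite types.

The greedy rule starts with $M_0=\varnothing$. For $k=0,\dots,K-1$, it selects any candidate $I_{k+1}$ of $M_k$ that minimizes

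$$\Delta(I)=W(I)-W(I^\circ).$$

It records $\delta_{k+1}=\Delta(I_{k+1})$ and forms $M_{k+1}$ by replacing $S(I_{k+1}^\circ)$ with $S(I_{k+1})$. Lemma 2 shows that these operations are well defined.

### 4.1 Cut Representation

Call a gap *free* if it belongs to none of $I_1,\dots,I_K$. Cutting the circle at a gap leaves a single arc through all $N$ atoms.

**Proposition 1** (Common cut; after Kolouri, 2026, and Anonymous, 2026, Prop. 1)**.** *The gap immediately preceding $I_K$ is free. At any free gap and for every $k$, pairing the active sources and targets of $M_k$ in order from that gap gives a matching of cost $C_k^\circ$.*

The proof is in Appendix A.3.

### 4.2 Circular Augmentation

For a reward $\theta\ge0$, define the *gain* of a matching by

$$G_\theta(M)=\theta|M|-w(M),$$

and call $M$ *$\theta$-optimal* if it maximizes the gain. This is partial transport with penalty $\theta/2$ per unmatched atom. A $\theta$-optimal matching is in particular cheapest among those of its cardinality.

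**Lemma 1** (Gluing)**.** *Suppose that $M$ leaves at least two atoms inactive and that each of its edges lies in a cell. Let $M_I$ be its part in the cell $I$. Then $M$ is $\theta$-optimal if and only if every $M_I$ is $\theta$-optimal among the matchings lying in $I$.*

**Lemma 2** (Greedy rule; cf. Anonymous, 2026, Lemma 1)**.** *However ties are broken, the greedy rule is well defined and $M_k$ is $\delta_k$-optimal for $0\le k\le K$, where $\delta_0=0$. Consequently,*

$$C_k^\circ=w(M_k)=\delta_1+\dots+\delta_k .$$

Both lemmas are proved in Appendix A.2.

### 4.3 Tied Support

Coincident atoms and flat parts of $h$ need no separate treatment. A free gap of length zero sends some copies of a point to one end of the unwrapped interval and the rest to the other, which is the virtual cut of COPT. The COPT algorithm breaks ties in $\Delta$ by a *rank increment*, namely $\Delta$ computed with coordinates $z_i=i$ and the linear cost. This is one of the choices allowed by Lemma 2.

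### 4.4 Algorithm and Complexity

**Algorithm 1** (adapted from Kolouri, 2026, and Anonymous, 2026).

1. Sort the atoms, link them in a circular list, and put all candidates in a heap keyed by $\Delta$. Set $C_0^\circ=0$.
2. For $k=1,\dots,K$:
   - Pop entries until one has both endpoints inactive, and call it $I_k$.
   - Set $C_k^\circ=C_{k-1}^\circ+\Delta(I_k)$, give both endpoints the activation rank $\tau=k$, and unlink them.
   - If $k<K$ and the newly merged cell is a candidate, insert it in the heap.
3. Return the profile, the ranks $\tau$, and the gap preceding $I_K$.

The original COPT algorithm uses rank increments to break ties, and it obtains its gap by passing stored gaps from cell to cell. We cover both versions.

For general $h$, keys are computed by direct summation. For powers, they are read from a table.

**Lemma 3** (Prefix table; cf. Angrick et al., 2026, Thm. 1.2)**.** *Let $z_1\le\dots\le z_{2N}$ be sources and targets on the line, with pair cost $|z_i-z_j|^p$ for a fixed integer $p\ge1$. There are numbers $Q_0,\dots,Q_{2N}$ such that every balanced block $\{a+1,\dots,b\}$ has sorted matching cost $Q_b-Q_a$. With unit-cost arithmetic, they can be computed in $O(N)$ space, in time $O(N\log N)$ if $p=1$ and $O(pN\log^2N)$ otherwise.*

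**Theorem 1** (Profile computation; Anonymous, 2026, Thm. 1, with linear space throughout)**.** *Let $h:[0,1]\to\mathbb R_+$ be finite and convex with $h(0)=0$, and charge unit cost for arithmetic, comparisons, and evaluations of $h$. For any two lists of unit atoms, possibly with repeated locations and unequal sizes, both versions of Algorithm 1 return $C_0^\circ,\dots,C_K^\circ$. An optimal matching of any requested cardinality can be recovered from their output in $O(N)$ time. They use $O(N)$ space, and their running time is*

- *$O(N\log N+K^2)$ for general $h$;*
- *$O(N\log N)$ for $h(t)=t$;*
- *$O(pN\log^2N)$ for $h(t)=t^p$ with a fixed integer $p\ge2$.*

Appendices A.4 and A.5 prove the lemma and the theorem.

## 5 Conclusion

The exactness of COPT rests on two separate properties of the cost. Monotonicity lets the certificates of different cells be joined, and convexity identifies the cheapest way to complete one cell. Like the original theorem, our result concerns atoms of equal mass and exact arithmetic. We have not studied the floating-point behavior of the prefix table.

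## A Proofs

### A.1 Monge Structure

The function $f(t)=h(|t|)$ is convex on $[-1,1]$. Take sources $x\le x'$ and targets $y\le y'$ in one arc. The numbers $x-y$ and $x'-y'$ lie between $x-y'$ and $x'-y$, and the two pairs have the same sum. Therefore

$$f(x-y)+f(x'-y')\le f(x-y')+f(x'-y).$$

Exchanging the partners in an inverted pair of edges thus never raises the cost, and finitely many such exchanges produce the sorted matching. ∎

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The endpoints of a cell $I$ are inactive, so we may replace $M_I$ by any matching lying in $I$ and still have a matching. This gives the "only if" direction.

For the converse, give each edge the weight $\theta-w(e)$. By duality, the edges lying in a cell $I$ have a cover $\pi_I$, defined on the atoms of $I$, with total $G_\theta(M_I)$. Summing the cover inequalities over $M_I$ shows that the interior atoms already carry this total. Hence $\pi_I$ vanishes at both endpoints of $I$. Cells share only endpoints, so the $\pi_I$ combine into one function $\pi\ge0$ that vanishes on the inactive atoms and has total $G_\theta(M)$.

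We show that $\pi$ covers every edge $e$, by induction on its number of gaps. If $e$ lies in a cell, this is known. Otherwise $e$ has an inactive atom $u$ in its interior. Let $a$ be the endpoint of $e$ with the same type as $u$, and let $b$ be the other endpoint. The part of $e$ between $u$ and $b$ is an edge $e'$ with fewer gaps and no greater cost. Since $\pi(u)=0$,

$$\pi(a)+\pi(b)\ \ge\ \pi(u)+\pi(b)\ \ge\ \theta-w(e')\ \ge\ \theta-w(e).$$

Thus $\pi$ is a cover, and no matching has gain above its total $G_\theta(M)$. ∎

**Proof of Lemma 2.**

*Step 1: the rule is well defined.* For $k<K$, both types occur among the inactive atoms, so a candidate exists. Moreover, every cell interior is balanced and $M_k=\bigcup_I S(I^\circ)$. This holds at $k=0$, and it persists because the interior of a merged cell consists of three consecutive balanced blocks: the interior of the left neighbor, the selected cell, and the interior of the right neighbor. Sorted matchings of consecutive balanced blocks concatenate.

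*Step 2: raising the reward.* The empty matching is $0$-optimal. Suppose that $k<K$ and that $M_k$ is $\theta$-optimal for $\theta=\delta_k$, and put $\theta'=\delta_{k+1}$. Since $G_\theta(M_{k+1})-G_\theta(M_k)=\theta-\theta'$, we have $\theta'\ge\theta$.

Fix a cell $I$ of $M_k$, let $S=S(I^\circ)$, and let $P$ be any matching lying in $I$. We check that $G_{\theta'}(P)\le G_{\theta'}(S)$.

- If $|P|\le|S|$, then $G_\theta(P)\le G_\theta(S)$ by Lemma 1, and raising the reward benefits $S$ at least as much as $P$.
- If $|P|>|S|$, then $P$ has exactly one more edge and matches all of $I$. So $I$ is a candidate, and $w(P)\ge W(I)=w(S)+\Delta(I)\ge w(S)+\theta'$.

By Lemma 1, $M_k$ is $\theta'$-optimal. So is $M_{k+1}$, which has one more edge and costs exactly $\theta'$ more. ∎

### A.3 Proof of Proposition 1

Let $u$ be the first endpoint of $I_K$. The gap just before $u$ is not in $I_K$. It is not in any earlier selected cell either, since all atoms of those cells are active in $M_{K-1}$ and $u$ is not.

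Now cut at any free gap. Each edge of $M_k$ lies in a selected cell, and hence in the arc left by the cut. By Appendix A.1, the sorted matching of the same atoms costs at most $w(M_k)=C_k^\circ$. It has $k$ edges, so it is optimal. ∎

### A.4 Proof of Lemma 3

*Step 1: the table.* Number the sources $x_1,x_2,\dots$ and the targets $y_1,y_2,\dots$ in sequence order. The *shift* of a pair $(x_i,y_j)$ is $i-j$. Let the first $t$ positions contain $\alpha_t$ sources and $\beta_t$ targets, and put $B_t=\alpha_t-\beta_t$. If $i-j=B_t$, then $i\le\alpha_t$ exactly when $j\le\beta_t$. In other words,

$$\text{a pair of shift }B_t\text{ has both or neither of its atoms among the first }t.\tag{A.1}$$

Let $Q_t$ be the total cost of the pairs of shift $B_t$ within the first $t$ positions, so that $Q_0=0$. A balanced block $\{a+1,\dots,b\}$ has $B_a=B_b$, and its sorted matching consists of all its pairs of this shift. By (A.1) at $t=a$, their total cost is $Q_b-Q_a$.

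*Step 2: computing the table.* Keep one array $A$, indexed by shifts and initially zero, and run Sweep$(1,2N)$, defined as follows.

> **Sweep**$(l,r)$. If $l=r$, set $Q_l=A[B_l]$. Otherwise put $c=\lfloor(l+r)/2\rfloor$ and do the following.
>
> 1. Run Sweep$(l,c)$.
> 2. For each shift $d$ that occurs, add to $A[d]$ the total cost of the pairs of shift $d$ with one atom in $\{l,\dots,c\}$ and the other in $\{c+1,\dots,r\}$.
> 3. Run Sweep$(c+1,r)$.

A pair at positions $a<b$ is added exactly once, after $Q_a$ is set and before $Q_b$ is set. When $Q_t$ is set, $A$ therefore includes every pair with $b\le t$ and no pair with $a>t$. By (A.1), none of the remaining pairs has shift $B_t$. So the value read is correct.

*Step 3: the cost.* Consider item 2 in a call on $s$ atoms. By symmetry it suffices to treat sources in the left half and targets in the right half. Their indices $i$ and $j$ range over two intervals, so at most $s$ shifts occur, and the required sums are

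$$\sum_{i-j=d}(y_j-x_i)^p=\sum_{q=0}^p\binom pq\sum_{i-j=d}(-x_i)^q\,y_j^{\,p-q}.$$

For each $q$, the inner sums over all $d$ form one convolution, which the FFT evaluates in $O(s\log s)$ time and $O(s)$ space (Cooley & Tukey, 1965). For $p=1$ no transform is needed: each inner sum runs over consecutive sources or consecutive targets, and prefix sums give it in constant time.

Item 2 thus takes $O(ps\log s)$ time, or $O(s)$ when $p=1$. There are $O(\log N)$ levels of recursion, each of total size at most $2N$, which gives the time bounds. The arrays $A$, $B$, and $Q$ have $O(N)$ entries, and one workspace of size $O(N)$ serves all the convolutions. ∎

### A.5 Proof of Theorem 1

*Correctness.* A cell and its key remain unchanged until one of its endpoints is activated, and each step creates at most one new cell. The heap entries with two inactive endpoints are therefore exactly the current candidates. Both versions of the algorithm follow the greedy rule, and Lemma 2 gives the profile.

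Both versions also return a free gap. For ours, this is Proposition 1. In the original, each initial cell stores its only gap, and a merged cell takes over the gap stored by one of its two unselected parts. Current cells have no gap in common, so by induction each stored gap belongs to its own cell and to no cell selected so far. The output is a gap stored, at the last step, by a cell other than $I_K$, and is therefore free.

To recover a matching of cardinality $k$, scan the circle from the returned gap and pair the sources and targets with $\tau\le k$ in order. This takes $O(N)$ time, and the result is optimal by Proposition 1.

*Complexity.* At most $N+K$ entries enter the heap. Apart from evaluating keys, the algorithm therefore takes $O(N\log N)$ time and $O(N)$ space.

For general $h$, an initial cell has two atoms, and a cell created at step $k$ has at most $2k+2$. These atoms are already sorted, so direct summation evaluates all keys in $O(N+K^2)$ time, including rank increments if they are used.

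For $h(t)=t^p$, apply Lemma 3 to the two turns $z_1,\dots,z_{2N}$. Every candidate is an arc $[u,v]$ with $1\le u<v\le 2N$, and its key

$$\Delta([u,v])=(Q_v-Q_{u-1})-(Q_{v-1}-Q_u)$$

takes constant time to evaluate. Rank increments, if they are used, come from a second table with $z_i=i$ and $p=1$. Adding the construction times of Lemma 3 gives the two remaining bounds. ∎
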